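# Dimension-Free Designs for Randomized Experiments with Complex Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Stratification balances a treatment with $R$ arms using groups of $R$ units. We determine what replaces $R$ when the treatment is a text, an image or a large factorial bundle with more features than there are units. We construct a sequential design that implements arbitrary marginal distributions exactly. Up to a small fraction of the iid variance, its variance is at most the loss of an oracle ridge regression on the treatment features. The ridge penalty depends on the subgaussian constant $\sigma$ of the features and not on their number. It follows that matched groups of size of order $\sigma^2\log\sigma$ attain any fixed level of dispersion below one on the whole feature space, in every dimension. This order is optimal. For features with heavier tails, we characterize the dimension-free efficiency gain, in the worst case over unit-specific rotations, by Shannon's distortion-rate function.

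## 1 Introduction

Suppose an experimenter must draw a treatment $D_i\sim F$ for each of $n$ units, and expects responses to depend on it mainly through standardized features $\phi(d)\in\mathbb R^m$. If $F$ is uniform on $R$ arms, every feature can be balanced by giving each arm once within matched groups of $R$ units.

Now suppose that the treatment is a generated advertisement, or a bundle of hundreds of binary components. Cytrynbaum and Sävje (2026), henceforth CS, propose matching units into $k$-tuples and drawing negatively dependent treatments within each tuple. They show that the efficiency gain is a weighted sum of products of *dispersion* and *match quality*. Match quality tends to fall with $k$, so the value of the method depends on how large $k$ must be for high dispersion.

For the high-dimensional treatments that motivate the method, they leave this question open. Filling the feature space takes a number of points exponential in $m$. Discrepancy methods need $k$ of order $m$. Both requirements can exceed the size of the experiment.

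We show that the required tuple size does not depend on $m$ when the features have light tails. The paper has three main results.

1. Sections 3 and 4 construct *ledger designs*, which assign units one at a time and form no groups. Theorem 4.1 bounds their variance by an oracle ridge loss, for all square-integrable influence functions at once. It assumes only that linear combinations of the features are subgaussian. It needs no smoothness, symmetry, convexity or product structure.

2. Section 5.1 shows that the worst-case tuple size needed to disperse a feature space with subgaussian constant $\sigma$ has exact order $\sigma^2\log\sigma$. Up to constants, the hardest case is the classical multi-arm experiment.

3. Section 5.2 drops the subgaussian condition. It identifies the dimension-free gain with the share of feature variance that no short description of the treatment can explain.

### 1.1 Related Literature

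Harshaw et al. (2024) prove a ridge bound for binary treatments using the Gram–Schmidt walk of Bansal et al. (2019). Cytrynbaum (2026) studies its kernel versions. For general treatments, the closest result we know is Ercan (2026, Theorem 1.6). For a feature map $\phi$ of diameter $\mathsf d$, it gives an exchangeable coupling with
$$\operatorname{Var}\sum_{i=1}^k f(D_i)\le\inf_\beta\{5.569\,k\operatorname{Var}_F(f-\beta^\top\phi)+2.038\,\mathsf d^2|\beta|^2\}.$$
Orthonormal features have $\mathsf d^2\ge2m$, so this improves on independence only if $k>4m$. Our bound replaces the diameter by $\sigma$, which is at most $\mathsf d/2$ and can stay bounded as $m\to\infty$. It also has leading constant one and allows heterogeneous units that arrive sequentially. In exchange, it has logarithmic factors and a small additive term.

Antithetic sampling with more than two draws is studied by Craiu and Meng (2005). Under a Poincaré inequality or log-concavity, antithetic groups can also be derived from Gaussian approximations for sums (Courtade et al., 2019; Brazitikos, 2026). Those assumptions exclude discrete treatments.

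The idea of preserving a Gaussian state comes from online vector balancing (Liu et al., 2022; Chewi et al., 2022; Aden-Ali, 2026). To link such a state to a general treatment, we use the comparison theorem of van Handel (2025) and the couplings of Song (2026) and Hua et al. (2026). Lemma 3.1 is a rearrangement of their three-Gaussian representation. Our variance analysis is in the spirit of Kipnis and Varadhan (1986) and Lyons and Zheng (1988). Lemma 3.2 uses known facts about matrix entropy (Lieb, 1973; Li et al., 2020). Lemma 3.3 adapts the argument used to bound Gaussian projections in Pisier (1989).

## 2 Overview and Illustrative Applications

### 2.1 Balancing through a Ledger

Call a random vector $v$ *$\sigma$-subgaussian* if $E\exp(\theta^\top v)\le\exp(\sigma^2|\theta|^2/2)$ for all $\theta$. Such a vector is centered. Let $\mathcal E\subset L^2_0(F)$ be a finite-dimensional space of centered functions with orthonormal basis $\phi$. We write $\sigma(\mathcal E)$ for the least $\sigma$ such that $\phi(D)$ is $\sigma$-subgaussian.

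Suppose we could couple each treatment with two Gaussian vectors of a fixed law so that $\phi(D_i)=L_{i-1}-L_i$. We could then chain these couplings. The total imbalance would be $L_0-L_n$, whose variance in any direction is bounded uniformly in $n$ and $m$. We think of $L_i$ as a ledger.

An exact representation of this kind fails even for a fair coin. We construct two approximate ones, called a withdrawal and a deposit, whose errors have nearly opposite conditional means. Choosing between them at random leaves a small systematic error, which could still accumulate over many units. We prevent this by occasionally re-randomizing part of the ledger. The main task is to make the cost of doing so small relative to the variance of the current unit's features, in every direction.

### 2.2 Illustrative Applications

**Example 2.1 (Text and Images).** Let $\phi(D)$ be a whitened embedding of generated content. If it is an $L$-Lipschitz function of Gaussian noise, then $\sigma(\mathcal E)\le L$. Our results use only the resulting tail bound, so they also apply when there is no Lipschitz generator.

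**Example 2.2 (Factorial and Constrained Treatments).** Let $F$ be uniform on the runs of a two-level orthogonal array with $m$ factors and strength $2t$, and let $\mathcal E$ be the main effects. Moments up to order $2t$ match those of independent signs, and $\|f\|_\infty\le\sqrt m\|f\|_2$ on $\mathcal E$. Hence $\sigma(\mathcal E)^2=O(m/t)$.

Alternatively, let each unit receive a uniformly random half of an even number of components. The main effects then have $\sigma(\mathcal E)^2\le2$, as one sees by pairing the components at random and choosing one from each pair.

## 3 Ledger Designs

### 3.1 Estimators and Features

Each unit $i\in[n]$, where $n\ge2$, has a marginal $F_i$ on a standard Borel treatment space. A design $G$ is any joint law with these marginals. As in CS, we consider $\hat\theta=n^{-1}\sum_is_i(D_i)$ for fixed, unknown influence functions $s_i\in L^2(F_i)$. This estimator has the same mean under every design. Write $E_n$ for an average over units, and set
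$$v_{iid}(s)=E_n\operatorname{Var}_{F_i}(s_i),\qquad \operatorname{Eff}_G(s)=1-\frac{n\operatorname{Var}_G(\hat\theta)}{v_{iid}(s)}.$$

The experimenter knows features $v_i(d)\in\mathbb R^N$, which may depend on unit $i$'s covariates. We assume that each $v_i(D_i)$ is $\sigma$-subgaussian. Their covariance matrices may be singular and may differ across units.

Throughout, $C$ denotes a universal constant and $\gamma$ is the standard Gaussian law on $\mathbb R^N$. For $|z|\le1$, define the Mehler operator
$$P_zf(w)=\int f\big(zw+\sqrt{1-z^2}\,u\big)\,\gamma(du).$$
It multiplies Hermite polynomials of degree $j$ by $z^j$. If $Y,U\sim\gamma$ are independent and $W=zY+\sqrt{1-z^2}\,U$, then $E[f(Y)\mid W]=P_zf(W)$.

### 3.2 Design Construction

Let $q=\lceil\log_2n\rceil+1$. The design has a tuning parameter $\rho>0$ and two versions. Set $\delta=\rho q$ in version (a) and $\delta=\rho\sqrt q$ in version (b). We require $\delta\le1/14$.

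The first ingredient links a treatment to Gaussian vectors.

**Lemma 3.1 (Gaussian Link).** *There is a universal $K_0$ with the following property. Let $X=X(D)$ take finitely many values, with $K_0X$ being $1$-subgaussian. On an extended probability space there are $Y,Y^+,Z\sim\gamma$ and a random matrix $0\preceq\tau\preceq I$ such that*
$$Y^+=Y-X+\tau^{1/2}Z,\qquad E\tau=\operatorname{Cov}(X).$$
*Moreover, $Y^+$ is independent of $D$, and $Z$ is independent of $(D,Y,\tau)$.*

The next two lemmas determine how the ledger is re-randomized.

**Lemma 3.2 (Stirring Matrix).** *Let $\bar T$ be a measurable matrix function on $\mathbb R^N$ with $0\preceq\bar T\preceq I$, and put $\Delta=P_\rho\bar T-P_{-\rho}\bar T$. There is a measurable matrix function $0\prec M\preceq I$ with*
$$E_\gamma[M+\Delta M^{-1}\Delta]\preceq C\rho\sqrt q\,(E_\gamma\bar T+I/n).$$

**Lemma 3.3 (Stirring Measure).** *If $\rho q\le1/6$, there is a signed measure $\nu$ on $\{\rho\le|z|\le1/2\}$ with total variation $\|\nu\|\le12\rho q$ such that, for every centered $f\in L^2(\gamma)$,*
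$$\Big\|P_\rho f+P_{-\rho}f-\int\frac\rho z\,P_zf\;\nu(dz)\Big\|_2\le\frac\rho n\|f\|_2.$$

**Preparing a unit.** We suppress the index $i$. Let $\tilde v$ be the conditional expectation of $v$ given a finite partition of the treatment space, chosen so that $E|v-\tilde v|^2\le\delta\sigma^2/n$. By Jensen's inequality, $\tilde v$ is $\sigma$-subgaussian. Apply Lemma 3.1 to $X=\tilde v(D)/(K_0\sigma)$, and define
$$T=\rho^{-2}\big(I-(I-\rho^2\tau)^{1/2}\big),\qquad\bar T(y)=E[T\mid Y^+=y].$$
Then $0\preceq T\preceq\tau$. Take $M$ from Lemma 3.2. Take $\nu$ from Lemma 3.3 in version (a), and $\nu=0$ in version (b).

**Moves.** The ledger is a pair $S=(W,V)\in\mathbb R^{2N}$. A *move* is a joint law of $(S,D,S^+)$ with $S,S^+\sim\gamma\otimes\gamma$ and $D\sim F$. We use five kinds. In the last three, $D$ is independent of all other variables.

1. *Withdrawal.* Take the variables of Lemma 3.1 and further independent $U,V^+\sim\gamma$. Set
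$$W=\rho Y+\sqrt{1-\rho^2}\,U,\qquad W^+=\rho Y^++\sqrt{1-\rho^2}\,U,$$
$$V=\rho\tau^{1/2}Z+(I-\rho^2\tau)^{1/2}V^+.$$

2. *Deposit.* Use the law of $(-S^+,D,-S)$, where $(S,D,S^+)$ is a withdrawal.

3. *Pause.* Set $S^+=S$.

4. *Stir $V$.* Set $W^+=W$ and $V^+=(I-M(W))^{1/2}V+M(W)^{1/2}Z$, with $Z\sim\gamma$ independent of $S$.

5. *Stir $W$ at level $z$.* Take the variables of Lemma 3.1 for an auxiliary treatment $D^*$, which is never assigned. With further independent $U,V\sim\gamma$, set $V^+=V$ and
$$W=zY+\sqrt{1-z^2}\,U,\qquad W^+=zY^++\sqrt{1-z^2}\,U.$$

In a withdrawal, $V$ has law $\gamma$ conditionally on $(D,Y,\tau,U)$, so $S\sim\gamma\otimes\gamma$. The other marginal conditions are immediate. A withdrawal also satisfies
$$X=\rho^{-1}\big[(W+V)-(W^++V^+)\big]+\rho TV^+.\tag{3.1}$$
This is the approximate representation described in Section 2.1.

**Assignment.** Form a mixture of these moves. Give move 3 weight $\rho$, move 4 weight $\rho^2$, and move 5 the weights $\pi(dz)=\rho^2z^{-2}|\nu|(dz)$. These total at most $14\delta\le1$. Split the remaining weight equally between moves 1 and 2.

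Draw $S_0\sim\gamma\otimes\gamma$. When unit $i$ arrives, draw $(D_i,S_i)$ from the conditional law of $(D,S^+)$ given $S=S_{i-1}$ under that unit's mixture. By induction, $S_i\sim\gamma\otimes\gamma$ and $D_i\sim F_i$ exactly. The rule uses no information about later units.

## 4 Efficiency Theory

### 4.1 A Dimension-Free Oracle Inequality

**Theorem 4.1 (Oracle Inequality).** *There is a universal $K$ such that the following holds. Let each $v_i(D_i)$ be $\sigma$-subgaussian, and let $0<\epsilon\le1$. Consider either*

*(a) $\kappa=1$ and $\lambda=K\sigma^2\epsilon^{-2}\log^2n$, or*

*(b) $\kappa=2$ and $\lambda=K\sigma^2\epsilon^{-2}\log n$.*

*For a value of $\rho$ depending only on $n$ and $\epsilon$, the corresponding ledger design satisfies*
$$n\operatorname{Var}_G(\hat\theta)\le\min_{\beta\in\mathbb R^N}\Big\{\kappa\,E_n\operatorname{Var}_{F_i}(s_i-\beta^\top v_i)+\frac\lambda n|\beta|^2\Big\}+\epsilon\,v_{iid}(s)\tag{4.1}$$
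*for all $s_i\in L^2(F_i)$.*

The dimension $N$ does not appear. Taking $\beta=0$ shows that version (a) never has more than $1+\epsilon$ times the iid variance, even if the features are irrelevant. Version (b) saves a logarithm and accepts a worst case comparable to that of matched pairs.

For a leading case, let the units share a marginal $F$ and a feature space $\mathcal E$ with orthonormal basis $\phi$. Normalize covariates $x_i\in\mathbb R^p$ so that $\sum_ix_ix_i^\top=I$, and let $h=\max_i|x_i|^2$ be the maximal leverage. The fit of the fully interacted model is
$$\mathcal R^2(s)=1-\min_{B\in\mathbb R^{p\times m}}\frac{E_n\operatorname{Var}_F(s_i-x_i^\top B\phi)}{v_{iid}(s)}.$$

**Corollary 4.2 (Efficiency).** *Let $\sigma=\sigma(\mathcal E)$. There are designs $G_a$ and $G_b$ such that, for all $s$,*
$$\operatorname{Eff}_{G_a}(s)\ge\mathcal R^2(s)-C(\sigma^2h\log^2n)^{1/3},$$
$$\operatorname{Eff}_{G_b}(s)\ge2\mathcal R^2(s)-1-C(\sigma^2h\log n)^{1/3}.$$

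If $h=O(p/n)$, then $G_a$ asymptotically removes all variance explained by this model whenever $p\,\sigma^2\log^2n=o(n)$. The model has $pm$ parameters, and $m$ is unrestricted.

### 4.2 Dispersion and Match Quality

Let $\Pi_k(F)$ be the exchangeable couplings of $k$ copies of $F$. For $G\in\Pi_k(F)$ and a matching into $k$-tuples $g$, the dispersion and match quality of CS can be written
$$\operatorname{Disp}_G(f)=-(k-1)\operatorname{Corr}_G(f(D_1),f(D_2)),$$
$$Q_k(s)=\frac{\sum_g\sum_{i\ne j}\operatorname{Cov}_F(s_{ig},s_{jg})}{(k-1)\,n\,v_{iid}(s)},$$
with $Q_k(s)=1$ if $v_{iid}(s)=0$. Let $s^{\mathcal E}$ collect the projections of the $s_i$ onto $\mathcal E$, and put $w_{\mathcal E}(s)=v_{iid}(s^{\mathcal E})/v_{iid}(s)$.

**Corollary 4.3 (Matched Tuples).** *For every $F$, $\mathcal E$ and $k\ge2$, with $\sigma=\sigma(\mathcal E)$, there are $G_a,G_b\in\Pi_k(F)$ with the following properties.*

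*(a) For every matching and every $s$, drawing independently from $G_a$ within tuples gives*
$$\operatorname{Eff}(s)\ge w_{\mathcal E}(s)\,Q_k(s^{\mathcal E})-C(\sigma^2\log^2k/k)^{1/3}.$$

*(b) Every nonzero $f\in\mathcal E$ has $\operatorname{Disp}_{G_b}(f)\ge1-C(\sigma^2\log k/k)^{1/3}$.*

Once $k$ is large relative to $\sigma^2\log^2k$, part (a) delivers nearly the gain that perfect dispersion on $\mathcal E$ would give. These are coupling designs in the sense of CS. Their central limit theorem and conservative confidence intervals therefore apply, under the conditions in their Section 7.

### 4.3 Design versus Adjustment

When $m$ is large, these gains cannot be recovered after independent assignment.

**Proposition 4.4.** *Let $\phi(D)\in\{-1,1\}^m$ have centered, orthonormal coordinates. Suppose every unit has response $Y(d)=\theta+\beta^\top\phi(d)$. If an estimator $\tilde\theta$ satisfies $E(\tilde\theta-\theta)^2\le c|\beta|^2/n$ for all $(\theta,\beta)$ under independent assignment, then $c\ge1-n/\sqrt m$.*

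By contrast, Corollary 4.3(b) with $k=n$ gives the sample mean $c\le C(\sigma^2\log n/n)^{1/3}$ for every $m$.

## 5 Limits of Dispersion

### 5.1 The Optimal Tuple Size

Fix a target dispersion $\alpha\in(0,1)$. Let $k^*_\alpha(\sigma)$ be the least $k\ge2$ with the following property: for every $(F,\mathcal E)$ with $\sigma(\mathcal E)\le\sigma$, some $G\in\Pi_k(F)$ has dispersion at least $\alpha$ on all nonzero $f\in\mathcal E$. The definition ranges over all treatment spaces and all dimensions.

**Theorem 5.1 (Optimal Tuple Size).** *There are constants $c_\alpha,C_\alpha>0$ such that, for all $\sigma\ge4$,*
$$c_\alpha\,\sigma^2\log\sigma\le k^*_\alpha(\sigma)\le C_\alpha\,\sigma^2\log\sigma.$$

The lower bound comes from $R$ equally likely arms, with $R$ of order $\sigma^2\log\sigma$. We can therefore read $\sigma^2\log\sigma$ as an effective number of arms.

Subgaussian tails correspond to moments that grow like $p^{1/2}$. No larger exponent permits a dimension-free tuple size.

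**Proposition 5.2 (Heavier Tails).** *Fix $0<a<2$. For every $m\ge2$ there is a two-level fractional factorial with $m$ orthonormal main effects $\phi_l$ with the following properties. Every $f$ in their span has $\|f\|_p\le2p^{1/a}\|f\|_2$ for all $p\ge2$. Yet every $G\in\Pi_k(F)$ has*
$$\frac1m\sum_l\operatorname{Disp}_G(\phi_l)\le Ck\,m^{-(2-a)/4}\sqrt{\log m}.$$

### 5.2 General Features

Now let $\phi=\phi(D)\in\mathbb R^m$ be any centered feature vector with identity covariance. Special alignments can make dispersion easy. For example, antithetic pairs cancel any symmetric $\phi$. To measure the gain that does not depend on such alignments, we let each unit have its own known orthogonal transformation of the features:
$$\operatorname{Gain}_k(\phi)=\inf_{O_1,\dots,O_k}\ \sup_G\Big\{1-\frac1{km}E_G\Big|\sum_{i=1}^kO_i\phi(D_i)\Big|^2\Big\}.$$
Here $G$ ranges over all couplings of $k$ copies of $F$.

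Write $\mathrm I$ for mutual information. The distortion-rate function at $t$ nats per feature is
$$\mathsf D_\phi(t)=\inf\Big\{\tfrac1mE\big|\phi-E[\phi\mid\Xi]\big|^2:\ \mathrm I(\phi;\Xi)\le tm\Big\}.$$

**Theorem 5.3 (Dispersion and Distortion).** *For all $k\ge2$ and $t>0$,*
$$\operatorname{Gain}_k(\phi)\ge\mathsf D_\phi(t)-C\Big(\frac{\log^2k}{kt}\Big)^{1/3}.$$
*If $E|\phi|^4\le B^2m^2$, then also*
$$\operatorname{Gain}_k(\phi)\le\mathsf D_\phi(t)+5Bk\sqrt t.$$
*Consequently, for any family $\mathcal F$ of such features, of arbitrary dimensions and with a common $B$,*
$$\lim_{k\to\infty}\inf_{\phi\in\mathcal F}\operatorname{Gain}_k(\phi)=\lim_{t\downarrow0}\inf_{\phi\in\mathcal F}\mathsf D_\phi(t).$$

Thus tuples of dimension-free size can remove exactly the incompressible share of the feature variance. For example, a catalog of $e^{o(m)}$ items has zero distortion at a vanishing rate, so its gain vanishes for fixed $k$ and $B$. In high dimension, the main obstacle to dispersion is a catalog that is too small for its number of features.

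## 6 Concluding Remarks

The tradeoff between dispersion and match quality need not worsen with the dimension of the treatment. For light-tailed features, the required tuple size is set by a one-dimensional tail constant.

Three questions remain. First, we do not claim a polynomial-time sampler, because Lemma 3.1 involves transport problems that may be hard to solve. Second, we do not know whether the term $\epsilon\,v_{iid}(s)$ in (4.1) can be limited to the unexplained variance, which would improve the exponent $1/3$. Third, Theorem 5.1 shows that the logarithm in version (b) is necessary, but the second logarithm in version (a) may not be.

## A Proofs

### A.1 Proofs for Section 3

We use three known results. Write $X\preceq_{cx}\gamma$ if $Ef(X)\le\int f\,d\gamma$ for all convex $f$.

- **(F1)** There is a universal $c_0>0$ such that $c_0X\preceq_{cx}\gamma$ for every $1$-subgaussian $X$ (van Handel, 2025, Corollary 1.2; restated as Theorem 2.2 in Hua et al., 2026).

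- **(F2)** Suppose $X$ is finitely supported and $2X\preceq_{cx}\gamma$. Then $X$ can be coupled with $Y\sim\gamma$ so that $E[Y\mid X]=X$ and each conditional law of $Y$ has a smooth, positive, log-concave density with respect to $\gamma$ (Hua et al., 2026, Proposition 3.3).

- **(F3)** Any law with such a density is the image of $\gamma$ under a $1$-Lipschitz map (Caffarelli, 2000, Theorem 11).

**Proof of Lemma 3.1.** Take $K_0=2/c_0$. Let $B_t$ be a standard Brownian motion in $\mathbb R^N$, independent of $D$. By (F1)–(F3), there are $1$-Lipschitz maps $\Psi_x$ with $E\Psi_x(B_1)=0$ such that $Y=X+\Psi_X(B_1)$ has law $\gamma$. The Clark–Ocone formula gives
$$Y-X=\int_0^1\Gamma_t\,dB_t,\qquad\Gamma_t=E[\nabla\Psi_X(B_1)\mid D,B_t],\qquad\|\Gamma_t\|_{op}\le1.$$
Set $\tau=\int_0^1(I-\Gamma_t\Gamma_t^\top)\,dt$. Take $Z\sim\gamma$ independent of $(D,B)$, and define $Y^+=Y-X+\tau^{1/2}Z$.

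Let $\tilde B$ be a further independent Brownian motion. Given $(D,B)$, the vector $\tau^{1/2}Z$ has the same law as $\int_0^1(I-\Gamma_t\Gamma_t^\top)^{1/2}d\tilde B_t$. Given $D$, it follows that $Y^+$ is distributed as the endpoint of a continuous martingale with quadratic variation $tI$. By Lévy's characterization, this law is $\gamma$. In particular, $Y^+$ is independent of $D$.

Finally, the Itô isometry gives $E\tau=I-\operatorname{Cov}(Y-X)=\operatorname{Cov}(X)$. ∎

**Proof of Lemma 3.2.** All expectations are over $\gamma$. Let $f$ be a symmetric matrix function with eigenvalues in a compact subset of $(0,\infty)$. Put $\bar f=Ef$ and
$$\operatorname{Ent}(f)=E\operatorname{tr}[f(\log f-\log\bar f)].$$

*Step 1: entropy decay.* Let $f_t=P_{e^{-t}}f$ and $H(t)=\operatorname{Ent}(f_t)$. The function $H$ is continuous and tends to zero. For $t>0$, $f_t$ is smooth with bounded derivatives. Gaussian integration by parts gives $H'(t)=-J(t)$, where
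$$J(t)=\sum_lE\,\mathcal J(f_t,\partial_lf_t),\qquad\mathcal J(a,b)=\int_0^\infty\operatorname{tr}[b(a+uI)^{-1}b(a+uI)^{-1}]\,du.$$
The function $\mathcal J$ is jointly convex in $a\succ0$ and symmetric $b$ (Lieb, 1973, Theorem 3). Also, $\partial_lf_{t+u}=e^{-u}P_{e^{-u}}\partial_lf_t$. Jensen's inequality therefore gives $J(t+u)\le e^{-2u}J(t)$. Integrating over $u$ yields $H\le J/2=-H'/2$, so
$$\operatorname{Ent}(P_\rho f)\le\rho^2\operatorname{Ent}(f).$$

*Step 2: trace norm.* At each $w$, choose measurably an orthonormal eigenbasis of $P_\rho f(w)-\bar f$. The diagonal entries of $P_\rho f(w)$ and of $\bar f$ in this basis define two measures on $\mathbb R^N\times[N]$, each of mass $\operatorname{tr}\bar f$. Their $L^1$ distance is $E\|P_\rho f-\bar f\|_1$, where $\|\cdot\|_1$ is the trace norm.

Passing to diagonals does not increase matrix relative entropy (Lindblad, 1975). Pinsker's inequality and Step 1 then give
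$$E\|P_\rho f-\bar f\|_1\le\rho\,\big(2\operatorname{tr}\bar f\cdot\operatorname{Ent}(f)\big)^{1/2}.$$

For a fixed $A\succ0$, take $f=A^{1/2}(\bar T+I/n)A^{1/2}$. Then $f\preceq(n+1)\bar f$. Operator monotonicity of the logarithm gives $\operatorname{Ent}(f)\le\log(n+1)\operatorname{tr}\bar f\le q\operatorname{tr}\bar f$. Since $P_{-\rho}f(w)=P_\rho f(-w)$, we obtain
$$E\|A^{1/2}\Delta A^{1/2}\|_1\le\operatorname{tr}(A\Omega),\qquad\Omega=2\rho\sqrt{2q}\,(E\bar T+I/n).\tag{A.1}$$

*Step 3: one majorant for all directions.* Let $\mathcal M$ be the set of means $EM_0$ of integrable symmetric matrix functions with $-M_0\preceq\Delta\preceq M_0$. It is a convex set of positive semidefinite matrices, and it is closed under adding such matrices. For each $A\succ0$, the choice
$$M_0=A^{-1/2}\,|A^{1/2}\Delta A^{1/2}|\,A^{-1/2}$$
and (A.1) show that $\inf_{H\in\mathcal M}\operatorname{tr}(AH)\le\operatorname{tr}(A\Omega)$.

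Suppose $\Omega$ were outside the closure of $\mathcal M$. Separation would give a symmetric $A$ satisfying the strict reverse inequality. Upward closure of $\mathcal M$ forces $A\succeq0$. The strict inequality then persists for $A+tI$ with small $t>0$, which is a contradiction.

Since $\Omega\succ0$, some admissible $M_0$ therefore has $EM_0\preceq2\Omega$. Adding $\Omega$, we may assume that $M_0\succ0$ and $EM_0\preceq3\Omega$.

Set $M=(I+M_0^{-1})^{-1}$, so that $M\preceq I$ and $M\preceq M_0$. Admissibility implies $\Delta M_0^{-1}\Delta\preceq M_0$. Hence
$$M+\Delta M^{-1}\Delta\preceq2M_0+\Delta^2.$$
The operator $P_\rho-P_{-\rho}$ has norm at most $2\rho$ on $L^2(\gamma)$. Applying this to the coordinates of $\bar T\theta$, for each $\theta$, gives $E\Delta^2\preceq4\rho^2E\bar T^2\preceq4\rho^2E\bar T$. The claim follows. ∎

**Proof of Lemma 3.3.** Let $p$ be a polynomial of degree at most $q$. Write $\|p\|$ for its supremum norm on $[-1/2,1/2]$, and $\|p\|_*$ for that on $\{\rho\le|z|\le1/2\}$.

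Bernstein's inequality gives $|p'|\le3q\|p\|$ on $[-1/4,1/4]$. Thus $\|p\|\le\|p\|_*+3q\rho\|p\|$, and so $\|p\|\le2\|p\|_*$. It follows that
$$|p(\rho)-p(-\rho)|\le12q\rho\,\|p\|_*.$$
By the Hahn–Banach and Riesz theorems, some $\nu$ on the required set has $\|\nu\|\le12q\rho\le2$ and $\int p\,d\nu=p(\rho)-p(-\rho)$ for all such $p$.

On Hermite polynomials of degree $j\ge1$, the operator in the lemma acts as multiplication by
$$\rho\Big[\rho^{j-1}-(-\rho)^{j-1}-\int z^{j-1}\,\nu(dz)\Big].$$
This is zero for $j\le q+1$. For larger $j$, its absolute value is at most $4\rho\,2^{-q-1}\le\rho/n$. ∎

### A.2 Proofs for Section 4

**Proof of Theorem 4.1.** We may assume that each $s_i$ is centered. Norms and inner products of functions are in $L^2$. Fix $\beta\in\mathbb R^N$, and write
$$r_i=s_i-\beta^\top X_i,\qquad b_i^2=\beta^\top\operatorname{Cov}(X_i)\beta,\qquad\ell(w,v)=\rho^{-1}\beta^\top(w+v).$$

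*Step 1: a potential.* Define
$$e_i=s_i(D_i)+\ell(S_i)-\ell(S_{i-1}),\qquad H_i=\ell(S_0)+\sum_{j\le i}e_j.$$
Let $g_i(S_i)=E[H_i\mid S_i]$, and set $\Phi_i=EH_i^2+\|g_i\|^2$. Then $\Phi_0=2\|\ell\|^2=4|\beta|^2/\rho^2$. Since $\sum_is_i(D_i)=H_n-\ell(S_n)$,
$$\operatorname{Var}\sum_is_i(D_i)=EH_n^2-2\langle g_n,\ell\rangle+\|\ell\|^2\le\Phi_n+2\|\ell\|^2.\tag{A.2}$$

Fix a unit and suppress its index. Write $g=g_{i-1}$ and $g^+=g_i$. Inside expectations, these are evaluated at $S$ and $S^+$ respectively. The Markov property gives
$$EH_i^2-EH_{i-1}^2=Ee^2+2E[ge],\qquad\|g^+\|^2=E[g^+(g+e)].$$
Combining the two identities,
$$\Phi_i-\Phi_{i-1}=\Lambda:=E\big[e^2+2(g+g^+)e-(g^+-g)^2\big].\tag{A.3}$$

From now on, hold the functions $g$ and $g^+$ fixed. Then $\Lambda$ is linear in the law of the move. Let $\Lambda_j$ be its value under move $j$, and let $d_j^2$ be the value of $E(g^+-g)^2$ under that move. In particular, $d_3=\|g^+-g\|_{L^2(\gamma\otimes\gamma)}$. Put $\omega=\|r\|^2+b^2$, so that $\|s\|^2\le2\omega$.

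*Step 2: withdrawals and deposits.* In a withdrawal, (3.1) gives $e=r(D)+\eta$ with $\eta=\rho\beta^\top TV^+$. The vector $V^+$ is independent of $(D,T,W^+)$, and $T^2\preceq\tau$. Hence $E[r\eta]=0$ and $\|\eta\|\le\rho b$.

Let $\hat r(Y)=E[r(D)\mid Y]$, and define
$$a(S)=E[r\mid S]=P_\rho\hat r(W),\qquad c(S^+)=E[\eta\mid S^+]=\rho\,\beta^\top P_\rho\bar T(W^+)V^+.$$
Since $\hat r$ is centered, $\|a\|\le\rho\|r\|$. Also $\|c\|\le\rho b$. Because $D$ is independent of $S^+$,
$$E[(g+g^+)r]=\langle g,a\rangle=E[(g-g^+)r]\le d_1\|r\|.\tag{A.4}$$
Writing $g+g^+=2g^++(g-g^+)$ gives $E[(g+g^+)\eta]\le2\langle g^+,c\rangle+\rho bd_1$. Therefore
$$\Lambda_1\le\|r\|^2+\rho^2b^2+2\langle g,a\rangle+4\langle g^+,c\rangle+2\rho bd_1-d_1^2.$$

Write $\check f(x)=f(-x)$. The map $(S,D,S^+)\mapsto(-S^+,D,-S)$ leaves $e$ unchanged. Thus $\Lambda_2$ equals $\Lambda_1$ evaluated at the pair $(\check g^+,\check g)$. This gives $\langle g^+,\check a\rangle\le d_2\|r\|$ and
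$$\Lambda_2\le\|r\|^2+\rho^2b^2+2\langle g^+,\check a\rangle+4\langle g,\check c\rangle+2\rho bd_2-d_2^2.$$

Average the two bounds, and use $\langle g^+,c\rangle\le\langle g,c\rangle+\rho bd_3$. The two versions differ in how we treat the terms involving $a$.

- In version (a), use $\langle g^+,\check a\rangle\le\langle g,\check a\rangle+\rho\|r\|d_3$ and $2\rho bd_j-d_j^2\le\rho^2b^2$.
- In version (b), use (A.4), its analogue for deposits, and $2(\|r\|+\rho b)d_j-d_j^2\le(\|r\|+\rho b)^2$.

Let $\mathbb 1_{(a)}$ equal one in version (a) and zero in version (b). In both cases we obtain
$$\tfrac12(\Lambda_1+\Lambda_2)\le\kappa\|r\|^2+C\rho\,\omega+\rho(\|r\|+2b)d_3+2|\langle g,c+\check c\rangle|+\mathbb 1_{(a)}|\langle g,a+\check a\rangle|.\tag{A.5}$$
We will offset the last three terms using moves 3, 4 and 5, in that order.

*Step 3: the other moves.* In these moves, $s(D)$ is centered and independent of $(S,S^+)$. For a pause, $\Lambda_3=\|s\|^2-d_3^2$. Hence
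$$\rho(\|r\|+2b)d_3+\rho\Lambda_3\le C\rho\,\omega.\tag{A.6}$$

For each stirring move, we will write $\ell(S^+)-\ell(S)=f_1+f_2$, where $E[f_1\mid S]=0$ and $E[f_2\mid S^+]=0$. For any such decomposition,
$$E[(g+g^+)(f_1+f_2)]=E[(g^+-g)(f_1-f_2)].$$
Young's inequality and the parallelogram law then give
$$\Lambda_j\le\|s\|^2+4\|f_1\|^2+4\|f_2\|^2-d_j^2/2.\tag{A.7}$$

Consider move 4. Put $A=(I-M(W))^{1/2}$ and $Z^*=M^{1/2}V-AZ$. Given $W$, the pair $(V^+,Z^*)$ is an orthogonal transformation of $(V,Z)$. Thus $Z^*\sim\gamma$ is independent of $S^+$. Direct substitution gives
$$V^+-V=(I+A)^{-1}M^{1/2}(Z-Z^*).$$
The terms in $Z$ and $Z^*$ define $f_1$ and $f_2$. Let $\mu^2=\beta^\top E[M+\Delta M^{-1}\Delta]\beta$. Then $\|f_1\|$ and $\|f_2\|$ are at most $\mu/\rho$.

Next, $(c+\check c)(w,v)=\rho\beta^\top\Delta(w)v$ and $E[Z^*\mid S]=M^{1/2}V$. Since $Z^*$ is independent of $S^+$ and $W^+=W$,
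$$|\langle g,c+\check c\rangle|=\rho\,\big|E[(g-g^+)\,\beta^\top\Delta M^{-1/2}Z^*]\big|\le\rho\mu d_4.$$
Combine this with (A.7). Lemma 3.2 and $E\bar T\preceq\operatorname{Cov}(X)$ give
$$2|\langle g,c+\check c\rangle|+\rho^2\Lambda_4\le\rho^2\|s\|^2+10\mu^2\le C\delta\,(\omega+|\beta|^2/n).\tag{A.8}$$

Consider move 5 at level $z$, which occurs only in version (a). Take
$$f_1=(z/\rho)\,\beta^\top\tau^{1/2}Z,\qquad f_2=-(z/\rho)\,\beta^\top X(D^*).$$
By Lemma 3.1, these have the required conditional means, and each has norm $|z|b/\rho$. Since $D^*$ is independent of $S^+$,
$$|\langle g,P_z\hat r\rangle|=|E[(g-g^+)\,r(D^*)]|\le d_{5,z}\|r\|.$$
Now $a+\check a=P_\rho\hat r+P_{-\rho}\hat r$. Lemma 3.3 and Young's inequality yield
$$|\langle g,a+\check a\rangle|\le\tfrac12\int d_{5,z}^2\,\pi(dz)+\tfrac12\|\nu\|\,\|r\|^2+\frac\rho n\|g\|\,\|r\|.$$
The measure $\pi$ has mass at most $\|\nu\|\le12\delta$, and $\int(z/\rho)^2\,d\pi=\|\nu\|$. With (A.7), this gives
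$$|\langle g,a+\check a\rangle|+\int\Lambda_{5,z}\,\pi(dz)\le C\delta\,\omega+\frac\rho n\|g\|^2.\tag{A.9}$$

*Step 4: summing over units.* The right side of (A.5) is nonnegative, and moves 1 and 2 have total weight at most one. Adding (A.5), (A.6), (A.8) and, in version (a), (A.9), we find
$$\Lambda\le\kappa\|r\|^2+C\delta\,(\omega+|\beta|^2/n)+\frac\rho n\|g\|^2.$$
We have $\|g_{i-1}\|^2\le\Phi_{i-1}$ and $(1+\rho/n)^n\le1+2\rho$. Iterating (A.3) and applying (A.2) therefore gives
$$\operatorname{Var}\sum_is_i(D_i)\le(\kappa+C\delta)\sum_i\|s_i-\beta^\top X_i\|^2+C\delta\sum_i\|\beta^\top X_i\|^2+\frac{C|\beta|^2}{\rho^2}.\tag{A.10}$$
The design does not depend on $s$ or $\beta$, so (A.10) holds for all of them.

*Step 5: returning to the original features.* Fix $\beta$. Put $\mathcal V_0=\sum_i\|s_i\|^2$ and $\mathcal V_\beta=\sum_i\|s_i-\beta^\top v_i\|^2$. We may assume $\mathcal V_\beta\le\mathcal V_0$, since otherwise $\beta=0$ gives a smaller value in (4.1).

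Conditional expectation is a contraction, so $\sum_i\|\beta^\top\tilde v_i\|^2\le\sum_i\|\beta^\top v_i\|^2\le4\mathcal V_0$. The choice of $\tilde v_i$ gives
$$\sum_i\|s_i-\beta^\top\tilde v_i\|^2\le(1+\delta)\mathcal V_\beta+2\sigma^2|\beta|^2.$$
Apply (A.10) with $K_0\sigma\beta$ in place of $\beta$. For a universal $C_1\ge14$,
$$\operatorname{Var}\sum_is_i(D_i)\le\kappa\mathcal V_\beta+C_1\delta\,\mathcal V_0+C_1\sigma^2|\beta|^2/\rho^2.$$
Choose $\delta=\epsilon/C_1$. Then $\rho^{-2}$ equals $q^2/\delta^2$ in version (a) and $q/\delta^2$ in version (b). Since $q\le C\log n$, dividing by $n$ proves (4.1). ∎

**Proof of Corollary 4.2.** The features $v_i=x_i\otimes\phi$ are $\sigma\sqrt h$-subgaussian. The least-squares coefficient $B$ has squared Frobenius norm
$$\sum_i\|x_i^\top B\phi\|^2=n\,v_{iid}(s)\,\mathcal R^2(s).$$
Thus (4.1) gives $1-\operatorname{Eff}_G(s)\le\kappa(1-\mathcal R^2(s))+\lambda+\epsilon$. Here $\lambda=K\sigma^2hL/\epsilon^2$, with $L=\log^2n$ in version (a) and $L=\log n$ in version (b).

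Take $\epsilon=(\sigma^2hL)^{1/3}$. If this exceeds one, independent assignment already satisfies the claim. ∎

**Proof of Corollary 4.3.** Apply Corollary 4.2 to $k$ units with $x_i=k^{-1/2}$, and permute the treatments at random. The bounds are symmetric in the units, so they continue to hold.

For (b), take $s_i=f$ for all $i$. Then $\mathcal R^2=1$, and the efficiency equals $\operatorname{Disp}_G(f)$.

For (a), the explained sum of squares in tuple $g$ is $k^{-1}\sum_{i,j}\operatorname{Cov}_F(s^{\mathcal E}_{ig},s^{\mathcal E}_{jg})$. Its total over tuples is
$$n\,v_{iid}(s^{\mathcal E})\,\frac{1+(k-1)Q_k(s^{\mathcal E})}k\ge n\,v_{iid}(s^{\mathcal E})\,Q_k(s^{\mathcal E}),$$
because $Q_k\le1$. Summing the variance bounds over the independent tuples finishes the proof. ∎

**Proof of Proposition 4.4.** Use independent priors $\theta\sim\mathcal N(0,t)$ and $\beta\sim\mathcal N(0,I/m)$. The Bayes risk is at most $c/n$.

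Let $\mathcal K_{ij}=\phi(D_i)^\top\phi(D_j)/m$. When $\mathcal K$ is invertible, the posterior variance of $\theta$ is $(t^{-1}+\mathbf 1^\top\mathcal K^{-1}\mathbf 1)^{-1}$. Letting $t\to\infty$ gives $c\ge E\lambda_{\min}(\mathcal K)$.

The matrix $\mathcal K$ has unit diagonal, and $E\|\mathcal K-I\|_F^2=n(n-1)/m$. Hence $E\lambda_{\min}(\mathcal K)\ge1-n/\sqrt m$. ∎

### A.3 Proofs for Section 5

**Proof of Theorem 5.1.** For the upper bound, take $k=\lceil A\sigma^2\log\sigma\rceil$. Then $\sigma^2\log k/k\to0$ as $A\to\infty$, uniformly in $\sigma\ge4$. Corollary 4.3(b) gives the claim.

For the lower bound, let $F$ be uniform on $R$ arms and $\mathcal E=L^2_0(F)$. Take $f\in\mathcal E$ with unit variance, so that $|f|\le\sqrt R$. For $t\in\mathbb R$, put $u=|t|\sqrt R$.

- If $u\le\frac12\log R$, then $Ee^{tf}\le1+t^2e^u/2\le\exp(t^2\sqrt R/2)$.
- Otherwise, $Ee^{tf}\le e^u\le\exp(2t^2R/\log R)$.

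Hence $\sigma(\mathcal E)^2\le4R/\log R$. Choose $R=\lfloor\frac14\sigma^2\log\sigma\rfloor$. Then $R\ge\sigma$, so $\sigma(\mathcal E)\le\sigma$.

An orthonormal basis of $\mathcal E$ satisfies $\sum_l\phi_l(d)\phi_l(d')=R\,\mathbb 1(d=d')-1\ge-1$. Every $G\in\Pi_k(F)$ therefore has
$$\sum_{l=1}^{R-1}\operatorname{Disp}_G(\phi_l)\le k-1.$$
Dispersion $\alpha$ on all of $\mathcal E$ thus requires $k\ge\alpha R$. ∎

**Proof of Proposition 5.2.** Put $t=\lceil m^{a/2}\rceil$ and $b=\lceil2t\log_2m\rceil+2$. Let $F$ be uniform on $\mathbb F_2^b$. Draw $u_1,\dots,u_m$ independently from $F$, and set $\phi_l(d)=(-1)^{u_l\cdot d}$.

The probability that some nonempty set of at most $2t$ of the $u_l$ sums to zero is at most $m^{2t}2^{-b}\le1/4$. By Hoeffding's inequality, the probability that $\sum_l\phi_l(d)<-\sqrt{2m(b+1)}$ for some $d$ is at most $2^be^{-b-1}<1/2$. Fix a choice for which neither event occurs.

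The $\phi_l(D)$ are then $2t$-wise independent signs. Khintchine's inequality gives $\|f\|_p\le\sqrt{2p}\,\|f\|_2$ for $2\le p\le2t$. For $p>2t$, we have $\|f\|_p\le\sqrt m\,\|f\|_2\le p^{1/a}\|f\|_2$.

Finally, $\phi(d)^\top\phi(d')=\sum_l\phi_l(d+d')\ge-\sqrt{2m(b+1)}$. The average dispersion is therefore at most $(k-1)\sqrt{2(b+1)/m}$. ∎

**Proof of Theorem 5.3.** *Lower bound.* Enlarge the treatment to $(D,Z)$, with $Z$ an independent standard Gaussian vector in $\mathbb R^m$. Let $\Xi=\phi+Z/\sqrt{2t}$. The Gaussian channel capacity bound gives $\mathrm I(\phi;\Xi)\le\frac m2\log(1+2t)\le tm$. Define
$$\xi=\phi-E[\phi\mid\Xi]=\big(E[Z\mid\Xi]-Z\big)/\sqrt{2t}.$$
The Cauchy–Schwarz and Jensen inequalities show that $\xi$ is $\sqrt{2/t}$-subgaussian. Also,
$$E|\phi-\xi|^2=m-E|\xi|^2\le m(1-\mathsf D_\phi(t)).$$

Apply Theorem 4.1(a) with $n=k$ and $v_i=O_i\xi$. For each coordinate vector $\beta$, take $s_i=\beta^\top O_i\phi$ and use that $\beta$ in (4.1). Summing over coordinates gives
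$$\frac1{km}E\Big|\sum_iO_i\phi(D_i)\Big|^2\le1-\mathsf D_\phi(t)+\frac{2K\log^2k}{kt\epsilon^2}+\epsilon.$$
Take $\epsilon=(\log^2k/(kt))^{1/3}$. If this exceeds one, use independent assignment.

*Upper bound.* Fix $\Xi$ with $\mathrm I(\phi;\Xi)\le tm$, and let $f=E[\phi\mid\Xi]$. Then $E[\phi\mid f]=f$ and $\mathrm I(\phi;f)\le tm$.

Draw independent Haar matrices $O=(O_1,\dots,O_k)$. Given $O$, draw $\phi_i=\phi(D_i)$ from a coupling within $\eta>0$ of the supremum. The objective is Lipschitz in $O$, uniformly over couplings, so this choice can be made piecewise constant and hence measurable. Then draw each $f_i$ from the law of $f$ given $\phi=\phi_i$, using fresh randomness.

Put $\psi_j=2\phi_j-f_j$. The inequality $|x|^2\ge2x^\top y-|y|^2$ gives
$$E\Big|\sum_iO_i\phi_i\Big|^2\ge k\,E|f|^2+\sum_{i\ne j}E[f_i^\top O_i^\top O_j\psi_j].\tag{A.11}$$

Fix $i\ne j$, and let $\zeta=O_i^\top O_j\psi_j$. The marginals are fixed, so $\psi_j$ is independent of $O$. Hence $\zeta$ is spherically symmetric. Moreover, $f_i$ and $\zeta$ are conditionally independent given $\phi_i$, so $\mathrm I(f_i;\zeta)\le tm$.

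A uniform unit vector in $\mathbb R^m$ is $m^{-1/2}$-subgaussian. Under the product of the laws of $f_i$ and $\zeta$, it follows that for every real $u$,
$$E\exp\big(u\,f_i^\top\zeta-u^2|f_i|^2|\zeta|^2/(2m)\big)\le1.$$
Under the joint law, the Cauchy–Schwarz and Jensen inequalities give $E|f_i|^2|\zeta|^2\le9B^2m^2$. The variational formula for relative entropy now yields
$$u\,E[f_i^\top\zeta]\le tm+\tfrac92u^2B^2m.$$
Optimizing over $u$ gives $|E[f_i^\top\zeta]|\le5Bm\sqrt t$.

An infimum over $O$ is at most an average over $O$. Thus (A.11) gives
$$\operatorname{Gain}_k(\phi)\le1-E|f|^2/m+5Bk\sqrt t+\eta.$$
Here $1-E|f|^2/m=E|\phi-f|^2/m$. Let $\eta\to0$ and take the infimum over $\Xi$.

*The limit.* The function $\inf_{\mathcal F}\mathsf D_\phi(t)$ is nonincreasing in $t$, so it has a limit $\mathsf D_0$ as $t\downarrow0$. Letting $t\downarrow0$ in the upper bound gives $\inf_{\mathcal F}\operatorname{Gain}_k\le\mathsf D_0$ for every $k$. Letting $k\to\infty$ and then $t\downarrow0$ in the lower bound gives $\liminf_k\inf_{\mathcal F}\operatorname{Gain}_k\ge\mathsf D_0$. ∎
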